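# Function Recovery without Knowing the Class – Universal Designs and Their Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much a sampling method loses if it is not told the function class. We consider all convex, balanced, translation invariant classes of Hölder continuous functions on the $d$-torus whose sampling numbers in $L_q$ decay at least like $k^{-a}$. We ask for the best rate that a single method can guarantee on all of them. For $2\le q<\infty$ the answer is $(a-1/2)^2/(a-1/q)$ if $a\ge1$, and zero if $a<1$. The positive rates are attained by square root Lasso followed by soft thresholding. We also find the sharp rates for Hilbert classes and for the comparison with linear sampling methods. In the latter case plain square root Lasso is optimal. All lower bounds persist if the decoder knows the class and only the sampling design does not.

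**Keywords:** Sampling recovery, Universal algorithms, Square root Lasso, Translation invariant classes, Sampling numbers, Thin spectra

## 1 Introduction

In this paper we ask what a recovery method has to pay for not knowing the function class. The question is prompted by Moeller, Pozharska, T. Ullrich [15]. They observed that *square root Lasso* (`rLasso`) on one fixed set of nodes needs no information about the class. They then compared it with sparse grids (`Smolyak`) and least squares (`Lsqr`) on mixed Wiener and Sobolev classes. We make the comparison on all translation invariant classes at once, and against the best method for each class.

Suppose that $k$ nodes and a decoder, both tailored to a class $\boldsymbol F$, achieve the error $O(k^{-a})$ in $L_q$. Which rate can be guaranteed by a method that was fixed before $\boldsymbol F$ was chosen? Put $s:=(1/2-1/q)_+$. For $1<q<\infty$ the answer, stated in Theorem 1, is

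$$
\frac{(a-1/2)^2}{a-1/2+s}\quad\text{if } a\ge1,\qquad\qquad 0\quad\text{if } a<1. \tag{1}
$$

In $L_2$ the loss is therefore exactly half an order as long as $a\ge1$. Below this threshold no polynomial rate survives. Table 1 also contains the answers for two smaller families of classes.

| The rate $a$ is achievable | $2\le q<\infty$ | $q=\infty$ |
|---|---|---|
| on a Hilbert class | $a^2/(a+s)$ | $a$ |
| by linear sampling methods | $a-s$ | $a-1/2$ |
| by arbitrary sampling methods | $(a-1/2)^2/(a-1/q)$ | $a-1/2$ |

**Table 1.** The best rate of a method that does not know the class, for $a\ge1$.

The second row gives a meaning to the factor $n^{1/2-1/q}$ in the recovery guarantee [15, Theorem 3]. It is precisely what every universal method must lose against tailored linear methods. In the other two rows, for $2<q<\infty$, we reach the optimal rate by thresholding the output of (`rLasso`).

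The closest earlier results establish universality within a parametrized scale of classes. Temlyakov [22] constructed a method that is optimal in the uniform norm for anisotropic Sobolev and Nikol'skii classes simultaneously. Adcock, Gupta [1] used square root Lasso on i.i.d. nodes for unknown anisotropic smoothness. Käßemodel, Neumayer, T. Ullrich [11] found an optimal linear method for $\mathbf W^r_p$ in $L_p$ that depends on neither $p$ nor $r$. Our results show that such statements cannot extend to all translation invariant classes, and they quantify the failure.

General upper bounds for sampling numbers were obtained by Dolbeault, Krieg, M. Ullrich [5] and by Jahn, T. Ullrich, Voigtlaender [10], see also the survey by Dai, Temlyakov [4]. Related questions in other models are studied by Avron et al. [2], for randomized sampling with a known Fourier prior, and by Ostrovsky et al. [17], for denoising with an unknown shift invariant structure. Cohen, Dahmen, DeVore [3] proved that uniform instance optimality in $\ell_2$ is impossible with few measurements. To our knowledge, the question answered by (1) has not been considered before.

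The upper bounds rest on a duality argument which turns small sampling numbers into compressibility of Fourier coefficients. For the main lower bound we hide a peaked polynomial from a given design by subtracting an interpolant with a thin spectrum. A design that knows this spectrum can remove the interpolant by taking differences of two function values.

*Notation* We write $e_{\mathbf j}(\mathbf x)=\exp(2\pi\mathrm i\,\mathbf j\cdot\mathbf x)$ and $\mathcal T(S)=\operatorname{span}\{e_{\mathbf j}:\mathbf j\in S\}$. The norm of $L_q$ or $\ell_q$ is $\|\cdot\|_q$, and $1/q+1/q'=1$. For a null sequence $v$ let $v_1^*\ge v_2^*\ge\dots$ be the rearranged moduli and $\sigma_k(v)_p:=\|(v_l^*)_{l>k}\|_p$. Note that $v^*_{2k}\le k^{-1/p}\sigma_k(v)_p$.

We write $A\lesssim B$ if $A\le CB$, and $A\lessapprox B$ if $A\le C(\log m)^CB$. The constants may depend on $d$, on the exponents and on the class $\boldsymbol F$, but not on $m$, $k$, the nodes or the individual function.

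Three standard facts are used without comment. A polynomial $u$ with at most $n$ frequencies satisfies $\|u\|_q\le n^s\|u\|_2$. A univariate polynomial of degree at most $N$ satisfies $\|u\|_\infty\lesssim N^{1/q}\|u\|_q$. Its uniform norm is at most twice its maximum on $8N$ equispaced points.

## 2 Sampling Numbers and Universal Rates

**Definition 1.** *A set $\boldsymbol F\subset C(\mathbb T^d)$ is called admissible if it is closed, convex, balanced, invariant under translations, and bounded in the Hölder space $C^\gamma(\mathbb T^d)$ for some $0<\gamma<1$. It is called a Hilbert class if, in addition,*

$$
\boldsymbol F=\Big\{\sum_{\mathbf j\in\mathbb Z^d}w_{\mathbf j}c_{\mathbf j}e_{\mathbf j}:\ \|c\|_2\le1\Big\}
$$

*for a non-negative sequence $w\in\ell_2(\mathbb Z^d)$.*

The unit balls of the spaces $\mathcal A^r_{\rm mix}$, $r>0$, and $\mathbf W^r_p$, $r>1/p$, from [15] are admissible. The Hölder condition plays the role of the truncation term in [15, Theorem 3]. Some such condition is needed, since on any finite set some non-constant character is almost constant. The exponent $\gamma$ may be arbitrarily small and is not known to the method.

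The sampling numbers are

$$
\varrho_k(\boldsymbol F)_q:=\inf_{|\mathbf X|\le k}\ \inf_{\Phi:\mathbb C^{\mathbf X}\to L_q}\ \sup_{f\in\boldsymbol F}\|f-\Phi(f|_{\mathbf X})\|_q .
$$

Restricting to linear $\Phi$ gives $\varrho_k^{\rm lin}(\boldsymbol F)_q$. Both vanish if $\boldsymbol F$ lies in a space of dimension at most $k$. For fixed nodes and a convex balanced class, the error of the best decoder lies between

$$
\operatorname{rad}(\mathbf X,\boldsymbol F)_q:=\sup\{\|f\|_q:\ f\in\boldsymbol F,\ f|_{\mathbf X}=0\}
$$

and twice this number, see [16, Chapter 4].

**Definition 2.** *Let $\mathfrak N^a_q$ be the family of admissible classes with $\varrho_k(\boldsymbol F)_q\lesssim k^{-a}$. Let $\mathfrak L^a_q$ consist of those with $\varrho^{\rm lin}_k(\boldsymbol F)_q\lesssim k^{-a}$, and let $\mathfrak H_q^a$ consist of the Hilbert classes in $\mathfrak N_q^a$.*

*The universal rate $b(\mathfrak F)$ of such a family is the supremum of all $b\ge0$ for which there are designs $\mathbf X_m$ with $|\mathbf X_m|\le m$ and decoders $\Phi_m$ such that*

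$$
\sup_{f\in\boldsymbol F}\|f-\Phi_m(f|_{\mathbf X_m})\|_q\lesssim m^{-b}\qquad\text{for every }\boldsymbol F\in\mathfrak F .
$$

Linear methods are optimal on Hilbert classes, so $\mathfrak H^a_q\subset\mathfrak L^a_q\subset\mathfrak N^a_q$. We put

$$
\varphi(\alpha):=\frac{\alpha^2}{\alpha+s}.
$$

**Theorem 1.** *Let $d\in\mathbb N$ and $1<q\le\infty$. For $a\ge1$ the following holds.*

*(i) $b(\mathfrak H^a_q)=\varphi(a)$ if $q<\infty$, and $b(\mathfrak H^a_\infty)=a$.*

*(ii) $b(\mathfrak L^a_q)=a-s$ if $2\le q\le\infty$.*

*(iii) $b(\mathfrak N^a_q)=\varphi(a-1/2)$ if $q<\infty$, and $b(\mathfrak N^a_\infty)=a-1/2$.*

*For $0<a<1$ and $q<\infty$ we have $b(\mathfrak N^a_q)=0$. All these values remain the same if the decoders $\Phi_m$ may depend on $\boldsymbol F$.*

Section 3 provides methods that attain these rates up to logarithms, without knowing $a$. Section 4 shows that no design does better.

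## 3 Square Root Lasso on Translation Invariant Classes

We start with a form of Ismagilov's averaging argument [9].

**Lemma 1.** *If all translates of $\phi\in L_2(\mathbb T^d)$ have distance at most $\rho$ from a subspace $V\subset L_2$ with $\dim V\le k$, then $\sigma_k(\hat\phi)_2\le\rho$.*

*Proof.* Let $P_V$ be the orthogonal projection. Then

$$
\rho^2\ge\int_{\mathbb T^d}\|(I-P_V)\phi(\cdot+\mathbf z)\|_2^2\,d\mathbf z=\sum_{\mathbf j}|\hat\phi(\mathbf j)|^2\big(1-\|P_Ve_{\mathbf j}\|_2^2\big).
$$

The numbers $\|P_Ve_{\mathbf j}\|_2^2$ lie in $[0,1]$ and have sum at most $k$. Hence the right-hand side is at least $\sigma_k(\hat\phi)_2^2$. ∎

The next lemma makes this argument available for non-linear methods.

**Lemma 2.** *Let $\boldsymbol F$ be admissible and $1<q\le\infty$. Let $v=\hat f$ with $f\in\boldsymbol F$, or let $v=w$ if $\boldsymbol F$ is a Hilbert class. Then, whenever $\|h\|_{q'}\le1$,*

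$$
\sigma_k(v\hat h)_2\le\varrho_k(\boldsymbol F)_q . \tag{2}
$$

*For $q=\infty$ this also holds with $\hat h\equiv1$. Moreover, $v_{2k}^*\le C_q\,\varrho_k(\boldsymbol F)_q$.*

*Proof.* Let $\phi\in L_2$ have the Fourier coefficients $v$. If $\|\psi\|_2\le1$, then $u:=\phi*\psi$ belongs to $\boldsymbol F$. For $v=w$ this is the definition. For $v=\hat f$ it holds because $\|\psi\|_1\le1$, so that $u$ lies in the closed absolutely convex hull of the translates of $f$.

Fix a set $\mathbf Y$ of at most $k$ nodes. Put $\rho=\operatorname{rad}(\mathbf Y,\boldsymbol F)_q$ and $V=\operatorname{span}\{\phi(\mathbf y-\cdot):\mathbf y\in\mathbf Y\}$. If $\psi$ annihilates $V$, then $u$ vanishes on $\mathbf Y$. Therefore, for every $\mathbf z$,

$$
\Big|\int(\phi*h)(\mathbf z-\mathbf x)\psi(\mathbf x)\,d\mathbf x\Big|=|(u*h)(\mathbf z)|\le\|u\|_q\le\rho .
$$

By duality, every function $(\phi*h)(\mathbf z-\cdot)$ has $L_2$-distance at most $\rho$ from $V$. Lemma 1 and the infimum over $\mathbf Y$ give (2). For $q=\infty$ the argument also applies to the Dirac measure in place of $h$.

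Finally, let $I$ index $2k$ largest entries of $v$. Since $q'<\infty$, Khintchine's inequality gives signs such that $h=c_q(2k)^{-1/2}\sum_{\mathbf j\in I}\pm e_{\mathbf j}$ has $\|h\|_{q'}\le1$. For this $h$ the left-hand side of (2) is at least $c_qv^*_{2k}/\sqrt2$. ∎

We consider the following two conditions, understood uniformly in $f\in\boldsymbol F$ and $\|h\|_{q'}\le1$:

$$
(\mathrm A_\alpha)\quad \hat f^*_k\lesssim k^{-\alpha-1/2},\qquad\qquad(\mathrm B_\alpha)\quad\sigma_k(\hat f\hat h)_1\lesssim k^{-\alpha}.
$$

**Corollary 1.** *Let $a\ge1$.*

*(i) Classes in $\mathfrak H_q^a$ satisfy $(\mathrm A_a)$ and $(\mathrm B_a)$. For $q=\infty$ they satisfy $(\mathrm A_{a+1/2})$.*

*(ii) Classes in $\mathfrak L_q^a$, $q\ge2$, satisfy $(\mathrm A_a)$.*

*(iii) Classes in $\mathfrak N_q^a$ satisfy $(\mathrm A_{a-1/2})$ and $(\mathrm B_{a-1/2})$. For $q=\infty$ they satisfy $(\mathrm A_a)$.*

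*Proof.* (i) We have $\sigma_{2k}(\hat f)_2\le w^*_{2k}$ and, by Cauchy–Schwarz, $\sigma_k(\hat f\hat h)_1\le\sigma_k(w\hat h)_2$. Now use Lemma 2, with $\hat h\equiv1$ for the last claim.

(ii) Apply Lemma 1 to the range of a nearly optimal linear method.

(iii) Lemma 2 gives $\hat f_k^*\lesssim k^{-a}$ and $(\hat f\hat h)^*_k\lesssim k^{-a-1/2}$. Summing the second bound gives $(\mathrm B_{a-1/2})$. Taking $\hat h\equiv1$ gives the last claim. ∎

We use the following guarantee from [15, Theorem 2], which rests on Haviv, Regev [7] and Petersen, Jung [18]. We state it for the mesh size $1/(2D+1)$, for which the full Fourier matrix is unitary.

**Proposition 1.** *There are absolute constants $C_1,C_2,\kappa>0$ with the following property. If $m\ge C_1dn\log^2(n+1)\log(D+1)$, then there are nodes $\mathbf x^1,\dots,\mathbf x^m\in(2D+1)^{-1}\mathbb Z^d$ such that the following holds for $\mathbf A=m^{-1/2}(e_{\mathbf j}(\mathbf x^i))_{i\le m,\,\mathbf j\in[-D,D]^d}$. For all vectors $\mathbf c,\mathbf y$, every minimizer $\mathbf c^\#$ of $\|\mathbf z\|_1+\kappa\sqrt n\|\mathbf{Az}-\mathbf y\|_2$ satisfies*

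$$
\|\mathbf c-\mathbf c^\#\|_2+n^{-1/2}\|\mathbf c-\mathbf c^\#\|_1\le C_2\big(n^{-1/2}\sigma_n(\mathbf c)_1+\|\mathbf{Ac}-\mathbf y\|_2\big).
$$

**Definition 3.** *For large $m$ put $D=\lceil m^{\log m}\rceil$, $n=\lfloor m/\log^5m\rfloor$ and $L=\log^3m$. Take the nodes from Proposition 1 and the data $\mathbf y=m^{-1/2}(f(\mathbf x^i))_i$. The* (`rLasso`) *approximant is $R_mf:=\sum_{\mathbf j}c_{\mathbf j}^\#e_{\mathbf j}$.*

*For $2<q<\infty$ and $\beta$ in the grid $\mathcal G=\{i/\log m:\ i\in\mathbb N,\ i\le\log^2m\}$ put*

$$
k_\beta=\lceil n^{\beta/(\beta+s)}\rceil,\qquad\theta_\beta=Ln^{-\beta}k_\beta^{-1/2},\qquad u_\beta=\sum_{\mathbf j}\operatorname{sgn}(c^\#_{\mathbf j})\,(|c^\#_{\mathbf j}|-\theta_\beta)_+\,e_{\mathbf j}.
$$

*Let $\widetilde R_mf:=u_\beta$ for the largest $\beta\in\mathcal G$ such that*

$$
\|u_\beta-u_{\beta'}\|_q\le16Ln^{-\varphi(\beta')}\quad\text{for all }\beta'\in\mathcal G,\ \beta'\le\beta. \tag{3}
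$$

The use of soft thresholding against deterministic errors goes back to Donoho [6]. The selection rule (3) is Lepskii's [14].

**Theorem 2.** *Let $\boldsymbol F$ be admissible and satisfy $(\mathrm A_\alpha)$ with $\alpha\ge1/2$. Then*

$$
\sup_{f\in\boldsymbol F}\|f-R_mf\|_q\lessapprox m^{-(\alpha-s)},\qquad1<q\le\infty .
$$

*If $2<q<\infty$ and $(\mathrm B_\alpha)$ holds as well, then*

$$
\sup_{f\in\boldsymbol F}\|f-\widetilde R_mf\|_q\lessapprox m^{-\varphi(\alpha)}.
$$

*Proof.* Let $\mathbf c$ be the restriction of $\hat f$ to $[-D,D]^d$, and let $f_D$ be the corresponding Fourier sum. Jackson's theorem and the Lebesgue constant of the cube give $\|f-f_D\|_\infty\lesssim D^{-\gamma}\log^dD$. This decays faster than any power of $m$, and it also bounds $\|\mathbf{Ac}-\mathbf y\|_2$. Furthermore,

$$
\sigma_n(\mathbf c)_1\lesssim n^{1/2-\alpha}\sum_{k\le(2D+1)^d}k^{-1}\lesssim n^{1/2-\alpha}\log^2m .
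$$

For large $m$, Proposition 1 thus yields

$$
\|\mathbf c-\mathbf c^\#\|_2\le Ln^{-\alpha},\qquad\|\mathbf c-\mathbf c^\#\|_1\le Ln^{1/2-\alpha}. \tag{4}
$$

These bound $f_D-R_mf$ in $L_2$ and $L_\infty$. The first claim follows by Hölder's inequality.

For the second claim fix $\beta\in\mathcal G$ with $\beta\le\alpha$, and write $k=k_\beta$, $\theta=\theta_\beta$. By (4), the set $I=\{\mathbf j:|c_{\mathbf j}-c^\#_{\mathbf j}|>\theta\}$ has at most $k$ elements. Split $f_D-u_\beta=v_1+v_2$, where $v_1$ carries the frequencies in $I$.

On $I$ we have $|\hat v_1|\le|\mathbf c-\mathbf c^\#|+\theta\le2|\mathbf c-\mathbf c^\#|$. Hence $\|v_1\|_q\le2Lk^sn^{-\beta}$.

Outside $I$ the thresholded coefficient has modulus at most $|c_{\mathbf j}|$, so $|\hat v_2|\le2\min\{\theta,|\hat f|\}$. Let $\|h\|_{q'}\le1$, so that $\|\hat h\|_q\le1$ by Hausdorff–Young. We use the bound $2\theta$ at $k$ largest entries of $\hat f\hat h$, and the bound $2|\hat f|$ elsewhere. For large $m$ this gives

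$$
|(v_2*h)(0)|\le2\theta k^{1-1/q}+2\sigma_k(\hat f\hat h)_1\le2Lk^sn^{-\beta}+2Lk^{-\beta}.
$$

The supremum of the left-hand side over $h$ is $\|v_2\|_q$. By the choice of $k$,

$$
\|f_D-u_\beta\|_q\le8Ln^{-\varphi(\beta)}\qquad(\beta\in\mathcal G,\ \beta\le\alpha). \tag{5}
$$

Let $\beta_*$ be the largest grid point not exceeding $\alpha$. Since $\varphi$ is increasing, (5) shows that $\beta_*$ satisfies (3). The selected parameter is therefore at least $\beta_*$, and (3) and (5) give $\|f_D-\widetilde R_mf\|_q\le24Ln^{-\varphi(\beta_*)}$. It remains to note that $\varphi$ is $1$-Lipschitz and $\alpha-\beta_*\le1/\log m$. ∎

Corollary 1 and Theorem 2 prove the inequalities "$\ge$" in Theorem 1.

*Remark 1 (No loss against linear methods in $L_2$).* Lemma 1 uses only the range of a linear method. Suppose the linear widths, or just the Kolmogorov widths, of an admissible class in $L_2$ are $O(k^{-a})$ with $a\ge1/2$. Then (`rLasso`) has error $\lessapprox m^{-a}$. Up to logarithms it thus matches (`Smolyak`), (`Lsqr`) and every other linear method on every such class.

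## 4 Examples

We now construct classes on which a given sequence of designs fails. The universal rates are non-decreasing in $a$, and the formulas in Theorem 1 are continuous on $[1,\infty)$. For (i)–(iii) we may therefore assume $a>1$.

The first lemma reduces the task to one value of $m$ and one variable. Assembling an example from finite-dimensional blocks is a familiar device, see Hinrichs, Novak, Vybíral [8].

**Lemma 3.** *Let $a,b,\eta,C>0$. Suppose that for every large $m$ and every set $X\subset\mathbb T$ of $m$ points there is an admissible class $K$ of polynomials of degree at most $m^C$ with*

$$
\sup_{u\in K}\|u\|_\infty\le m^{-\eta},\qquad\varrho_k(K)_q\lessapprox k^{-a}\ \ (k\in\mathbb N),\qquad\operatorname{rad}(X,K)_q\gtrapprox m^{-b}, \tag{6}
$$

*with constants independent of $m$ and $X$. Then for every sequence of designs $\mathbf X_m\subset\mathbb T^d$, $|\mathbf X_m|\le m$, there is $\boldsymbol F\in\mathfrak N_q^a$ such that $\operatorname{rad}(\mathbf X_m,\boldsymbol F)_q\gtrapprox m^{-b}$ for infinitely many $m$.*

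*If (6) holds with $\varrho^{\rm lin}_k$, one can take $\boldsymbol F\in\mathfrak L_q^a$. If each $K$ is an $L_2$-ball in some $\mathcal T(S)$, one can take $\boldsymbol F\in\mathfrak H_q^a$.*

*Proof.* Using functions of the first variable only, we may assume $d=1$. After dividing $K$ by a power of $\log m$, we may also assume $\varrho_k(K)_q\le k^{-a}$.

Start with $F_0=\{0\}$ and $Q_0=0$. Given a class $F_{i-1}$ of polynomials of bounded degree, choose an even $Q_i>Q_{i-1}$ such that this degree is less than $Q_i/2$. For a large $m_i$, let $K$ belong to a set of $m_i$ points containing $Q_iX_{m_i}$, and put

$$
K_i=\{Q_i^{-a}e_{Q_i/2}\,u(Q_i\,\cdot):u\in K\},\qquad F_i=F_{i-1}+K_i .
$$

Sample an element of $F_i$ at the points $(y+l)/Q_i$, $0\le l<Q_i$. A discrete Fourier transform returns its component in $F_{i-1}$ and the value $u(y)$. Consequently,

$$
\varrho_k(F_i)_q\le Q_i^{-a}\varrho_{\lfloor k/Q_i\rfloor}(K)_q\le2^ak^{-a}\qquad(k\ge Q_i).
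$$

Let $U$ be the unit ball of $C(\mathbb T)$. Since $F_i$ is compact, $\operatorname{rad}(Y,F_i+\varepsilon U)_q\to\operatorname{rad}(Y,F_i)_q$ as $\varepsilon\to0$, for each finite $Y$. Once $Q_{i+1}$ is fixed, there is thus $\varepsilon_i>0$ with

$$
\varrho_k(F_i+\varepsilon_iU)_q\le2^{a+2}k^{-a}\qquad(Q_i\le k<Q_{i+1}). \tag{7}
$$

In the linear case, (7) holds for $\varrho_k^{\rm lin}$ because linear sampling operators are continuous on $C(\mathbb T)$.

At each step choose $m_i\ge2^i$ so large that $Q_i\le\log m_i$ and $m_i^{-\eta}\le2^{-i}\varepsilon_l$ for all $l<i$. The set $\boldsymbol F=\sum_iK_i$ is compact, convex, balanced and translation invariant. It lies in $F_i+\varepsilon_iU$ for each $i$, so (7) gives the required decay.

By Bernstein's inequality, the $C^\gamma$-norm on $K_i$ is $O(m_i^{\gamma(C+1)-\eta})$. This is summable for small $\gamma$, so $\boldsymbol F$ is admissible. Also $K_i\subset\boldsymbol F$, whence $\operatorname{rad}(X_m,\boldsymbol F)_q\gtrapprox m^{-b}$ for $m=m_i$.

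Finally, suppose the $K_i$ are $L_2$-balls. Their spectra are disjoint. Let $w$ equal the radius of $K_i$ on the spectrum of $K_i$, and zero elsewhere. The resulting Hilbert class contains every $K_i$ and is contained in $\boldsymbol F$. ∎

Since the conclusion concerns the radius, it holds for every decoder, including those that know $\boldsymbol F$.

For a trigonometric polynomial $f$ let $K(f):=\{f*\mu:\|\mu\|\le1\}$, where $\mu$ runs over complex measures. This is the smallest admissible class containing $f$.

We will use Bernstein's inequality for sums in the following form. Consider $R$ averages, each of $k$ independent centered variables with modulus at most $M$ and variance at most $\sigma^2$. Their expected maximal modulus is

$$
\lesssim\sigma\sqrt{\log(2R)/k}+M\log(2R)/k. \tag{8}
$$

**Lemma 4.** *Let $f$ have degree at most $N\ge2$ and put $\Delta=\|f\|_2\sqrt{\log N/k}+\|f\|_\infty\log N/k$. There are $y_1,\dots,y_k\in\mathbb T$ such that for all $u\in K(f)$*

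$$
\|u\|_1\lesssim\max_i|u(y_i)|+\Delta,\qquad\Big|\hat u(0)-\frac1k\sum_iu(y_i)\Big|\lesssim\Delta .
$$

*If $f$ has at most $t$ frequencies and $k\le t$, then $\Delta\lesssim\|f\|_2\sqrt t\,\log N/k$.*

*Proof.* Take independent uniform $y_i$ and independent signs $\epsilon_i$. Symmetrization and the contraction principle [13, Theorem 4.12] give

$$
\mathbb E\sup_{u\in K(f)}\Big|\|\operatorname{Re}u\|_1-\frac1k\sum_i|\operatorname{Re}u(y_i)|\Big|\le4\,\mathbb E\sup_x\Big|\frac1k\sum_i\epsilon_if(y_i-x)\Big| .
$$

By (8) on $8N$ equispaced values of $x$, the right-hand side is $\lesssim\Delta$. The imaginary parts are treated in the same way, and the quadrature error needs only symmetrization. Fix a realization for which the sum of the three suprema is $\lesssim\Delta$. The last claim follows from $\|f\|_\infty\le\sqrt t\|f\|_2$. ∎

The next lemma is a weak form of results of Bourgain and Talagrand [21]. We derive it from Proposition 1.

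**Lemma 5.** *For large $n$ there is $S_n\subset\{0,\dots,n-1\}$ with $|S_n|\ge n/2$ such that $\|u\|_2\lesssim(\log n)^2\|u\|_1$ on $\mathcal T(S_n)$.*

*Proof.* Use Proposition 1 with $d=1$, $D=\lfloor(n-1)/2\rfloor$, $D$ nodes $l_i/(2D+1)$ and sparsity $n'=\lfloor D/\log^4D\rfloor$. Let $S_n$ consist of all $0\le j\le2D$ that are not congruent to any $-l_i$ modulo $2D+1$.

For $u\in\mathcal T(S_n)$ and any $x$, the vector $\mathbf c=(u(x+l/(2D+1)))_{|l|\le D}$ lies in the kernel of $\mathbf A$. With $\mathbf y=0$ we have $\mathbf c^\#=0$, and hence

$$
\sqrt{2D+1}\,\|u\|_2=\|\mathbf c\|_2\le C_2\|\mathbf c\|_1/\sqrt{n'}.
$$

Integration over $x$ gives the claim. ∎

From now on $m$ is large and $X\subset\mathbb T$ is an arbitrary set of $m$ points.

### 4.1 Classes with One Block of Frequencies

If $|S|\ge2m$, then there is

$$
f\in\mathcal T(S)\quad\text{with}\quad f|_X=0,\quad\|f\|_2=1,\quad\|f\|_\infty\ge\sqrt m. \tag{9}
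$$

Indeed, let $(\phi_i)$ be an orthonormal basis of the subspace vanishing on $X$. Then $\sum_i|\phi_i(z)|^2\ge m$ for some $z$, and we take the normalized reproducing kernel at $z$.

**Proposition 2.** *Let $a>1$. Then $b(\mathfrak L_q^a)\le a-s$ for $2\le q\le\infty$. Moreover, $b(\mathfrak N^a_\infty)\le a-1/2$ and $b(\mathfrak H^a_\infty)\le a$.*

*Proof.* Let $N\in[4m,8m)$ be a power of two. Let $W=\sum_{0\le j<N}\pm e_j$ be a Rudin–Shapiro polynomial, so that $\|W\|_\infty\le\sqrt{2N}$, see [19]. After a change of sign, the set $S$ of its coefficients $+1$ has at least $2m$ elements. Take $f$ from (9). Then $f*W=f$ and $\|f\|_q\gtrsim m^s$.

For independent uniform $y_1,\dots,y_k$, the function

$$
Z(x,z)=\frac1k\sum_if(y_i-x)W(z-y_i)-f(z-x)
$$

is centered and has degree less than $N$ in each variable. The products in the sum are bounded by $\sqrt2N$ and have second moment at most $2N$. By (8), for $k\le N$ some realization satisfies $\|Z\|_\infty\lessapprox m/k$.

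Integrating against $d\mu(x)$, we see that the linear method $u\mapsto k^{-1}\sum_iu(y_i)W(\cdot-y_i)$ has uniform error $\lessapprox m/k$ on $K(f)$. For $K=m^{-a}K(f)$ we obtain

$$
\varrho^{\rm lin}_k(K)_q\lessapprox m^{1-a}/k\lesssim k^{-a}\qquad(k\le N),
$$

and these numbers vanish for $k\ge N$. The uniform norm on $K$ is $O(m^{1/2-a})$. So Lemma 3 applies with $b=a-s$.

The second claim follows from $\mathfrak L^a_\infty\subset\mathfrak N^a_\infty$. For the third, apply Lemma 3 and (9) to the $L_2$-ball of radius $m^{-a-1/2}$ in $\mathcal T(\{1,\dots,2m\})$. ∎

**Proposition 3.** *Let $a>1$ and $1<q\le2$. Then $b(\mathfrak H^a_q)\le a$ and $b(\mathfrak N^a_q)\le a-1/2$.*

*Proof.* Take $S=S_{4m}$ and $f$ from (9). Lemma 5 gives $\|f\|_q\gtrapprox1$. The $L_2$-ball of radius $m^{-a}$ in $\mathcal T(S)$ then satisfies (6) with $b=a$.

By Lemmas 4 and 5 we have $\varrho_k(K(f))_2\lessapprox\sqrt m/k$ for $k\le4m$, and these numbers vanish for larger $k$. Hence $m^{1/2-a}K(f)$ satisfies (6) with $b=a-1/2$. ∎

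### 4.2 Interpolation with a Thin Spectrum

The remaining examples need exact interpolation on $X$, however closely its points cluster. We work in the Hardy space $H^2$ of the unit disc, with variable $\zeta$.

Let $q<\infty$. Fix an integer $\nu\ge\max\{2,q/2\}$ and an integer $t\ge m$ bounded by a power of $m$. Put $N=t^{4\nu+6}$ and $r=1-1/N$.

Let $B=\sum_lB_l\zeta^l$ be the Blaschke product with zeros $re_1(x)$, $x\in X$. Let $P$ be the orthogonal projection onto the $m$-dimensional space $\mathcal M=H^2\ominus BH^2$. For $j\ge0$ set $\xi_j=P\zeta^j$ and $\tau_j=\|\xi_j\|^2$. Then

$$
\sum_j\xi_j\otimes\xi_j=I_{\mathcal M},\qquad\sum_j\tau_j=m .
$$

The functions $B\zeta^l$ form an orthonormal basis of $BH^2$. Therefore

$$
\tau_j=\sum_{l>j}|B_l|^2\le1-r^{2m}\le2m/N.
$$

Since $|B'|\le2mN$ on the unit circle, we also have $\sum_jj\tau_j\le\frac12\sum_ll^2|B_l|^2\le2m^2N^2$.

We now draw *frequencies* from a mixed density, of the kind used for nodes by Krieg, M. Ullrich [12]. The probability distribution $p_j=\frac12\big(\tau_j/m+(1-r^2)r^{2j}\big)$ on $\mathbb N_0$ satisfies

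$$
p_j\le2/N,\qquad\tau_j\le2mp_j,\qquad r^{2j}\le2Np_j,\qquad\sum_jjp_j\le2mN^2. \tag{10}
$$

**Lemma 6.** *Let $J\subset\mathbb N_0$ satisfy $p(J)\ge m^{-3}/2$ and $\sum_{j\in J}jp_j\le2N^3p(J)$. Draw $j_1,\dots,j_t$ independently from $p$ conditioned on $J$. With probability $1-o(1)$ as $m\to\infty$, they are distinct elements of $[1,N^4]$, and $T=\{j_1,\dots,j_t\}$ satisfies*

$$
\|u\|_q\lesssim\|u\|_1\qquad(u\in\mathcal T(T)). \tag{11}
$$

*Proof.* By Markov's inequality, $\max_lj_l>N^4$ has probability at most $2t/N$. There are at most $(2t+1)^{2\nu}\le t^{4\nu}$ non-zero integer vectors $c$ with $\|c\|_1\le2\nu$. For each of them the relation $\sum_lc_lj_l=0$ has probability at most $4m^3/N$.

With probability $1-o(1)$ there is thus no such relation. In particular, the $j_l$ are distinct and non-zero, and a sum of $\nu$ elements of $T$ determines its summands up to order. As in Rudin [20], Parseval's identity for $u^\nu$ gives $\|u\|_{2\nu}^{2\nu}\le\nu!\,\|u\|_2^{2\nu}$. Hölder's inequality then yields $\|u\|_{2\nu}\lesssim\|u\|_1$. ∎

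For such a draw and $\psi\in\mathcal M$ define

$$
G=\frac1t\sum_{l=1}^t\frac{\xi_{j_l}\otimes\xi_{j_l}}{p_{j_l}},\qquad H_\psi=\frac1t\sum_{l=1}^t\frac{\langle\psi,\xi_{j_l}\rangle}{p_{j_l}}\,r^{j_l}e_{j_l}\in\mathcal T(T).
$$

By (10), each term of the second sum has modulus at most $2\sqrt{mN}\|\psi\|$, and

$$
\|H_\psi\|_2^2\le\frac{2N}t\langle G\psi,\psi\rangle. \tag{12}
$$

For a polynomial $g=\sum_{j\ge0}c_je_j$ put $\xi(g)=\sum_jc_jr^{-j}\xi_j$. Then

$$
G\psi=\xi(g)\quad\Longrightarrow\quad H_\psi=g\ \text{ on }X. \tag{13}
$$

Indeed, $(g-H_\psi)(x)$ is the value at $\zeta=re_1(x)$ of an algebraic polynomial whose projection onto $\mathcal M$ is $\xi(g)-G\psi$. If this projection is zero, the polynomial lies in $BH^2$ and vanishes at the zeros of $B$.

### 4.3 Classes with Two Blocks of Frequencies

**Proposition 4.** *Let $a>1$ and $2<q<\infty$. Then $b(\mathfrak H^a_q)\le\varphi(a)$ and $b(\mathfrak N^a_q)\le\varphi(a-1/2)$.*

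*Proof.* Let $\alpha=a$ for the first claim and $\alpha=a-1/2$ for the second. Put $n=\lfloor m^{\alpha/(\alpha+s)}\rfloor$, $t=\lceil m\log^2m\rceil$ and $\varepsilon=m^{-3}$. Note that

$$
m^{-\alpha}n^s\asymp n^{-\alpha}\asymp m^{-\varphi(\alpha)}. \tag{14}
$$

*Step 1. The two spectra.* Let $(\omega,\vartheta)$ be uniform on $\mathbb T^2$ and put

$$
J=\{j\ge0:\operatorname{dist}(j\omega-\vartheta,\mathbb Z)\le\varepsilon/2\},\qquad S=\{j\in S_n:\operatorname{dist}(j\omega-\vartheta,\mathbb Z)\ge1/4\}.
$$

The variables $j\omega-\vartheta$ are uniform on $\mathbb T$ and pairwise independent. Hence

$$
\mathbb E\Big\|\frac1\varepsilon\sum_{j\in J}\xi_j\otimes\xi_j-I\Big\|_{\rm HS}^2\le\frac1\varepsilon\sum_j\tau_j^2\le\frac{2m^2}{\varepsilon N},\qquad\operatorname{Var}\frac{p(J)}\varepsilon\le\frac2{\varepsilon N}.
$$

Also $|S|$ has mean $|S_n|/2$ and variance $|S_n|/4$. By the inequalities of Chebyshev and Markov, we can fix $(\omega,\vartheta)$ such that

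$$
\sum_{j\in J}\xi_j\otimes\xi_j\ge\frac\varepsilon2I,\qquad\frac\varepsilon2\le p(J)\le2\varepsilon,\qquad\sum_{j\in J}jp_j\le\varepsilon N^3,\qquad|S|\ge\frac n5 .
$$

Draw $T\subset J$ as in Lemma 6. The operator $tG$ is a sum of independent positive operators of norm at most $2m$ on an $m$-dimensional space. Its expectation is at least $(t/4)I$. By the matrix Chernoff bound [23], the inequality $G\ge I/8$ fails with probability at most $m\exp(-t/(64m))=o(1)$. Fix a draw with $G\ge I/8$ for which the conclusion of Lemma 6 holds.

*Step 2. The fooling function.* Let $g=n^{-1/2}\sum_{j\in S}e_j(\cdot-z)$. The mean of $\|\xi(g)\|^2$ over $z\in\mathbb T$ equals $n^{-1}\sum_{j\in S}r^{-2j}\tau_j\le4m/N$. Fix $z$ with $\|\xi(g)\|^2\le4m/N$, and put

$$
h=H_{G^{-1}\xi(g)},\qquad f=g-h .
$$

Then $f|_X=0$ by (13), and $\|h\|_2^2\le64m/t\le1$ by (12). Thus $\|f\|_2\le2$, and $\|h\|_q\lesssim1$ by (11). On the other hand, $g$ has degree less than $n$ and $g(z)\ge\sqrt n/5$. Since $s>0$, it follows that

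$$
\|f\|_q\gtrsim n^s. \tag{15}
$$

*Step 3. Separating the blocks.* Let $E=\{u\in\mathcal T(S\cup T):\|u\|_2\le2\}$, so that $K(f)\subset E$. The sampling numbers of $E$ vanish for $k\ge2t$. Write $u\in E$ as $u_S+u_T$ according to the disjoint spectra $S$ and $T$.

Consider $\nabla u=u(\cdot+\omega)-e^{2\pi\mathrm i\vartheta}u$. Its Fourier multiplier has modulus at least $1$ on $S$ and at most $\pi\varepsilon$ on $T$. Therefore $\|u_S\|_2\le\|\nabla u_S\|_2$ and $\|\nabla u_T\|_\infty\le2\pi\varepsilon\sqrt t\le m^{-2}$. For any set $Y$ this gives

$$
u=0\text{ on }Y\cup(Y+\omega)\quad\Longrightarrow\quad|\nabla u_S|\le m^{-2}\text{ on }Y. \tag{16}
$$

If $Y$ consists of $n$ equispaced points, the discrete Parseval identity turns (16) into $\|u_S\|_2\le m^{-2}$.

*Step 4. The Hilbert class.* On $E$ we have $\|u_S\|_q\le n^s\|u_S\|_2$ and $\|u_T\|_q\lesssim1$. Hence $\varrho_k(E)_q\lesssim n^s$ for all $k$, and Step 3 gives $\varrho_k(E)_q\lesssim1$ for $k\ge2n$.

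Let $\alpha=a$. By (14), the sampling numbers of $m^{-\alpha}E$ are $\lesssim n^{-a}$ for $k<2n$, and $\lesssim m^{-a}$ for $2n\le k<2t$. So they are $\lessapprox k^{-a}$ for all $k$.

*Step 5. The class $K(f)$.* Let $k\le2t$. If $k\le n$, take $Y$ from Lemma 4 applied to $\nabla g$. If $k>n$, let $Y$ consist of $n$ equispaced points. Take $Y'$ from Lemma 4 applied to $f$.

Suppose that $u=f*\mu\in K(f)$ vanishes on the at most $3k$ points of $Y\cup(Y+\omega)\cup Y'$. Since $\nabla u_S=(\nabla g)*\mu$, Step 3 and Lemmas 4 and 5 show that

$$
\|u_S\|_2\lessapprox\sqrt n/k\quad(k\le n),\qquad\|u_S\|_2\le m^{-2}\quad(k>n).
$$

The nodes $Y'$ give $\|u\|_1\lessapprox\sqrt m/k$. By (11),

$$
\|u_T\|_q\lesssim\|u\|_1+\|u_S\|_2\lessapprox\sqrt m/k .
$$

Let $\alpha=a-1/2$. Using $\|u_S\|_q\le n^s\|u_S\|_2$, (14) and $a>1$, we arrive at

$$
\varrho_{3k}\big(m^{-\alpha}K(f)\big)_q\lessapprox\frac{n^{1-a}}k\,\mathbf 1_{\{k\le n\}}+\frac{m^{1-a}}k\lessapprox k^{-a}.
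$$

For fewer than three nodes the zero method suffices.

In both Steps 4 and 5 the uniform norm on the scaled class is $\lessapprox m^{1/2-\alpha}$, where $\alpha>1/2$. By (14) and (15), its radius on $X$ is $\gtrsim m^{-\varphi(\alpha)}$. Lemma 3 finishes the proof. ∎

### 4.4 Rates below the Threshold

**Proposition 5.** *If $0<a<1$ and $1<q<\infty$, then $b(\mathfrak N^a_q)=0$.*

*Proof.* We may assume $a\ge1/2$. Let $t=m^\ell$ with an integer $\ell\ge\max\{5,1/(1-a)\}$. Draw $T$ as in Lemma 6 with $J=\mathbb N_0$. Then $\mathbb EG=I$ and $\mathbb E\|G-I\|_{\rm HS}^2\le4m^2/t$. With probability at least $3/4$ we thus have $\|G-I\|\le4m/\sqrt t$, and then $\|G^{-1}-I\|\le8m/\sqrt t$.

For fixed $x$, the value $H_{\xi_0}(x)$ is an average of $t$ independent terms of modulus at most $2\sqrt{mN\tau_0}\le3m$. Its mean is

$$
\sum_j\langle\xi_0,\zeta^j\rangle r^je_j(x)=\xi_0(re_1(x)).
$$

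Since $\xi_0=1-\overline{B(0)}B$, this has modulus at most $2$. By Hoeffding's inequality, $|H_{\xi_0}|\le3$ on $8N^4$ equispaced points with probability $1-o(1)$.

Fix a draw with all these properties and those of Lemma 6. Then $\|H_{\xi_0}\|_\infty\le6$. The function $h=H_{G^{-1}\xi_0}$ equals $1$ on $X$ by (13), and it satisfies

$$
\|h\|_\infty\le6+24m^2/\sqrt t\le7,\qquad\|h\|_2^2\le8m/t,\qquad\hat h(0)=0 .
$$

So $f=1-h$ vanishes on $X$ and has $\|f\|_q\ge|\hat f(0)|=1$.

For $k\le t$ take the nodes of Lemma 4 for $h$. Suppose $u=\hat\mu(0)-h*\mu\in K(f)$ vanishes there. The quadrature estimate gives $|\hat\mu(0)|\lesssim\Delta$. The other estimate of Lemma 4 and (11) then give $\|h*\mu\|_q\lesssim\Delta$. Consequently,

$$
\varrho_k(K(f))_q\lessapprox\sqrt{\frac m{tk}}+\frac1k\le\big(\sqrt m\,t^{a-1}+1\big)k^{-a}\le2k^{-a}.
$$

For $k>t$ the sampling numbers vanish. Lemma 3 therefore applies to $m^{-b}K(f)$ for every $b>0$. ∎

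Propositions 2–5 complete the proof of Theorem 1.

*Remark 2 (Adaptivity does not help).* Given a deterministic adaptive method, apply Lemma 3 to the nodes it uses for the zero function. A function vanishing on these nodes, and its negative, produce the same run of the method. So Theorem 1 remains valid for adaptive designs.

*Remark 3 (Scope).* (i) We determine the polynomial rates and not the powers of the logarithm. The lower bounds hold along a sequence of values of $m$.

(ii) The class is chosen after the design. This matches [15, Theorem 3], where one draw of nodes serves all functions. A class fixed before a random draw leads to a different problem, which we do not treat.

(iii) Theorem 1 determines $b(\mathfrak N^a_q)$ for all $a>0$ and $1<q<\infty$. It leaves open $b(\mathfrak L^a_q)$ for $q<2$. It also does not cover the range $a<1$ for $\mathfrak H^a_q$, $\mathfrak L^a_q$ and $\mathfrak N^a_\infty$.

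## References

1. Adcock, B., Gupta, A.: Universal, sample-optimal algorithms for recovery of anisotropic functions from i.i.d. samples. arXiv:2604.07660 (2026)
2. Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., Zandieh, A.: A universal sampling method for reconstructing signals with simple Fourier transforms. arXiv:1812.08723 (2018)
3. Cohen, A., Dahmen, W., DeVore, R.: Compressed sensing and best $k$-term approximation. J. Amer. Math. Soc. **22**, 211–231 (2009)
4. Dai, F., Temlyakov, V.N.: A survey on sampling recovery. arXiv:2601.08787 (2026)
5. Dolbeault, M., Krieg, D., Ullrich, M.: A sharp upper bound for sampling numbers in $L_2$. Appl. Comput. Harmon. Anal. **63**, 113–134 (2023)
6. Donoho, D.L.: De-noising by soft-thresholding. IEEE Trans. Inform. Theory **41**, 613–627 (1995)
7. Haviv, I., Regev, O.: The restricted isometry property of subsampled Fourier matrices. In: Geometric Aspects of Functional Analysis, pp. 163–179. Springer (2017)
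8. Hinrichs, A., Novak, E., Vybíral, J.: Linear information versus function evaluations for $L_2$-approximation. J. Approx. Theory **153**, 97–107 (2008)
9. Ismagilov, R.S.: On $n$-dimensional diameters of compacts in a Hilbert space. Funct. Anal. Appl. **2**, 125–132 (1968)
10. Jahn, T., Ullrich, T., Voigtlaender, F.: Sampling numbers of smoothness classes via $\ell^1$-minimization. J. Complexity **79**, 101786 (2023)
11. Käßemodel, B., Neumayer, S., Ullrich, T.: Sparse grids corrected by digital nets: optimal explicit sampling recovery of functions with bounded mixed derivative in $L_p$. arXiv:2612.04302 (2026)
12. Krieg, D., Ullrich, M.: Function values are enough for $L_2$-approximation. Found. Comput. Math. **21**, 1141–1151 (2021)
13. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
14. Lepskii, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. **35**, 454–466 (1990)
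15. Moeller, M., Pozharska, K., Ullrich, T.: Sampling designs for function recovery – theoretical guarantees, comparison and optimality
16. Novak, E., Woźniakowski, H.: Tractability of Multivariate Problems. Vol. 1: Linear Information. EMS, Zürich (2008)
17. Ostrovsky, D., Harchaoui, Z., Juditsky, A., Nemirovski, A.: Structure-blind signal recovery. In: Advances in Neural Information Processing Systems 29 (2016)
18. Petersen, H.B., Jung, P.: Robust instance-optimal recovery of sparse signals at unknown noise levels. Inf. Inference **11**, 845–887 (2022)
19. Rudin, W.: Some theorems on Fourier coefficients. Proc. Amer. Math. Soc. **10**, 855–859 (1959)
20. Rudin, W.: Trigonometric series with gaps. J. Math. Mech. **9**, 203–227 (1960)
21. Talagrand, M.: Selecting a proportion of characters. Israel J. Math. **108**, 173–191 (1998)
22. Temlyakov, V.N.: On universal sampling recovery in the uniform norm. arXiv:2307.04017 (2023)
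23. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
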